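# Minimax rates for the split feasibility problem in symmetric norms, with application to split inclusion and bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the oracle complexity of the split feasibility problem in $\ell_2$ when a solution is known to lie in a set $X$ and the residual is measured by the support function of a set $W$. Here $X$ and $W$ are arbitrary bounded, convex, solid and permutation invariant sets. Suppose that the singular values of the linear operator are bounded by a positive nonincreasing sequence with $s_{2j}\ge\theta s_j$, $\theta>0$. Then the smallest worst-case residual of a deterministic algorithm after $N$ oracle calls has the order $s_N\kappa_N(X)\kappa_N(W)$, where $\kappa_N$ is an explicit interpolation norm and the constants depend only on $\theta$. If only the operator norm is bounded, the same order holds for randomized algorithms. In that case, for $\ell_1$-bounded solutions and the maximum norm, the optimal rate is $N^{-2}$, whereas deterministic methods that commute with rotations cannot improve on $N^{-1}$. The optimal algorithm combines Tseng's step with barycenters of log-concave measures and can be run without prior knowledge of the operator. The cost of computing these barycenters is not counted. Applications to multiple-set, monotone inclusion and bilevel problems are given.

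2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H05, 65K10, 90C60.

*Keywords.* Split feasibility problem, split monotone inclusion, oracle complexity, symmetric norm, bilevel problem.

## 1. Introduction

Models in image reconstruction and radiation therapy often constrain both an unknown and its image under a linear map. Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces, let $T:\mathcal H\to\mathcal K$ be bounded and linear, and let $C\subset\mathcal H$ and $Q\subset\mathcal K$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [6] is:

$$\text{Find } x^*\in\Omega:=C\cap T^{-1}(Q). \tag{1}$$

Its multiple-set version was introduced in [7]. Replacing the two sets by the zeros of maximal monotone operators $B$ and $G$ gives the split inclusion problem (see Moudafi [21]):

$$\text{Find } x^*\in\mathcal H \text{ such that } 0\in Bx^* \text{ and } 0\in G(Tx^*). \tag{2}$$

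The basic method for (1) is Byrne's CQ algorithm [5],

$$x_{n+1}=P_C\big(x_n-\lambda T^*(I-P_Q)Tx_n\big),\qquad 0<\lambda<2/\|T\|^2 .$$

López et al. [18] replaced $\lambda$ by a step size that does not involve $\|T\|$. Eslamian [9] combined such steps with inertia, Tseng's splitting [24] and hybrid steepest descent. He obtained strong convergence to the solution of a strongly monotone variational inequality over the solution set of a multiple-set split inclusion problem. No rate is given there, which raises the question of how fast a method built from these operations can be.

The answer is known when all sizes are Euclidean and only $\|T\|$ is bounded. Accelerated and primal-dual methods, such as that of [8], give a residual of order $\|T\|\|x^*\|/N$ after $N$ iterations. By Nemirovski's results [22], this order is optimal even for linear equations. In applications, however, coordinates matter. The solution is often sparse, tolerances are prescribed for each measurement or voxel, and the singular values of $T$ decay. We show that each of these features improves the optimal rate and that the three improvements multiply.

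For $x\in\ell_2$ and $X\subset\ell_2$ put

$$\kappa_n(x)=\inf\Big\{\frac{\|u\|_1}{n}+\frac{\|v\|}{\sqrt n}:\ x=u+v\Big\},\qquad \kappa_n(X)=\sup_{x\in X}\kappa_n(x). \tag{3}$$

Let $X$ and $W$ be bounded, convex, solid and permutation invariant. Assume that (1) has a solution in $X$ and that the singular values satisfy $\sigma_j(T)\le s_j$, where $(s_j)$ is positive and nonincreasing with $s_{2j}\ge\theta s_j$. We seek $x\in C$ and $q\in Q$ for which $\sup_{w\in W}\langle w,Tx-q\rangle$ is small. Let $\mathcal E_N$ be the best value that a deterministic algorithm can guarantee with $N$ calls to each of $P_C,P_Q,T,T^*$. Our main result, Theorem 4.1, states that for $N\ge 48$,

$$\mathcal E_N\asymp s_N\,\kappa_N(X)\,\kappa_N(W), \tag{4}$$

with constants depending only on $\theta$. Under the sole assumption $\|T\|\le1$ on the operator, (4) gives the following orders, which randomization does not improve.

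| | Euclidean residual | maximum-norm residual |
|---|---|---|
| solution in the $\ell_2$-ball | $N^{-1}$ | $N^{-3/2}$ |
| solution in the $\ell_1$-ball | $N^{-3/2}$ | $N^{-2}$ |

One iteration, which takes only two scalar parameters, attains all these rates. Given $X$, $W$ and a target accuracy, it reaches the optimal complexity with no prior information on $T$ (Corollary 4.5). By contrast, the CQ algorithm and its usual inertial and accelerated variants cannot beat $N^{-1}$ in any entry of the table (Corollary 4.6).

The closest earlier results are the following.

- Karmarkar, O'Carroll and Sidford [14] bounded the matrix-vector complexity of Euclidean composite games by $O\big((\|T\|_{S_p}/\varepsilon)^{p/(p+1)}\big)$, where $\|\cdot\|_{S_p}$ is the Schatten norm. For (1), our bound gives this exponent while also counting projections.
- The same authors [15] solved $\ell_2$–$\ell_1$ and $\ell_1$–$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ products. Their feasible sets are explicit, and they bound only the rows or the entries of the matrix, so neither their results nor ours contain the other.
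- Guzmán [12] asked for the complexity of smooth convex optimization when the domain and the smoothness are measured in different norms. Loginov et al. [17] study such mismatched geometries for gradient and operator oracles, including $\ell_1$-balls, and also use centroid cuts.

We know of no earlier result of the form (4) for projection oracles, or for general symmetric norms on both sides.

Several ingredients of the proofs are borrowed. We apply Tseng's step to the monotone-plus-skew formulation of [3] and use it to generate a cut, as in [1]. Cutting at barycenters rests on Grünbaum's inequality [11]; related uses of weighted centroids and of Bayesian potentials appear in [4, 10, 13]. The output is an accuracy certificate in the sense of [23]. The lower bound adapts the chain constructions of [22, 25]. Up to scaling, the norm (3) is the $K$-functional used by Montgomery-Smith [20].

## 2. Preliminaries

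Throughout, $\mathcal H$ and $\mathcal K$ are separable and carry fixed orthonormal bases, and $\mathcal H\times\mathcal K$ carries the union of these bases. The norms $\|\cdot\|_p$ refer to the coordinates, and $\|\cdot\|=\|\cdot\|_2$. We write $B_p$ for the unit ball of $\ell_p$, $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$, and $J^B=(I+B)^{-1}$. For the normal cone $N_C$ we have $J^{N_C}=P_C$.

The singular values of a bounded operator are $\sigma_j(T)=\inf\{\|T-T_0\|:\operatorname{rank}T_0<j\}$. For $\gamma>0$ let

$$\Lambda_T(\gamma)=\sum_{j\ge1}\log_+\frac{\sigma_j(T)}{\gamma}.$$

In particular, $\Lambda_T(\gamma)=0$ when $\gamma\ge\|T\|$.

**Definition 2.1.** A *symmetric body* is a bounded convex set $X\subset\ell_2$ that contains a nonzero point, is invariant under permutations of the coordinates, and is solid. Solid means that $x\in X$ and $|u_j|\le|x_j|$ for all $j$ imply $u\in X$. For a symmetric body $W$ we put $\|r\|_W=\sup_{w\in W}\langle w,r\rangle$.

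**Lemma 2.2.** *The function $\kappa_n$ is a norm equivalent to $\|\cdot\|$, with dual norm*
$$\|r\|_{[n]}=\max\{n\|r\|_\infty,\sqrt n\,\|r\|\}.$$
*Moreover:*

(i) *$\frac nm\kappa_n\le\kappa_m\le\sqrt{\frac nm}\,\kappa_n$ for $m\ge n$;*

(ii) *for $1\le p\le2$, $\kappa_n(x)\le2n^{-1/p}\|x\|_p$ and $\kappa_n(B_p)\ge n^{-1/p}$;*

(iii) *if $\kappa_n(z)\le2$, then $\sum_j\log\cosh z_j\le2n$.*

*Proof.* We have $\|x\|/n\le\kappa_n(x)\le\|x\|/\sqrt n$. The formula for the dual norm and (i) follow directly from (3).

For (ii), let $t=n^{-1/p}\|x\|_p$, let $u$ consist of the entries of $x$ of modulus greater than $t$, and let $v=x-u$. Then $\|u\|_1\le nt$ and $\|v\|^2\le nt^2$. For the lower bound, let $r$ be the indicator of $n$ coordinates and $x=n^{-1/p}r$. Then $\kappa_n(x)\ge\langle x,r\rangle/\|r\|_{[n]}=n^{-1/p}$.

For (iii), note that $\log\cosh$ is $1$-Lipschitz and that $\log\cosh t\le t^2/2$. If $z=u+v$, $a=\|u\|_1/n$ and $b=\|v\|/\sqrt n$, the sum is therefore at most $n(a+b^2/2)\le n(a+b)\max\{1,b/2\}$. Now take the infimum over all decompositions. □

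**Lemma 2.3.** (i) [2] *Log-concavity of probability measures on Euclidean spaces is preserved by products, linear images and weak limits. It is also preserved by multiplication with a bounded positive log-concave function, followed by normalization.*

(ii) [11, 19] *A real random variable $U$ with a log-concave law satisfies $\mathbb P(U\ge\mathbb EU)\ge1/e$.*

**Lemma 2.4** [16]. *There is an absolute constant $c_0>0$ such that, for every $k$, the space $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|a\|_1\ge c_0\sqrt k\,\|a\|$.*

Let $\xi=(\xi_j)$ be a family of independent random variables, indexed by the basis of $\mathcal H\times\mathcal K$, with the hyperbolic secant density $1/(\pi\cosh t)$. This density is even and log-concave. Its variance is $\pi^2/4$, and its characteristic function is $1/\cosh(\pi t/2)$.

For $h\in\mathcal H\times\mathcal K$, the series $\langle h,\xi\rangle=\sum_jh_j\xi_j$ converges in $L^2$. By Lemma 2.3(i), finitely many such variables have a log-concave joint law.

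If $\Phi$ is a random variable with $0<\Phi\le1$, we define the barycenter $c=\mathbb E[\xi\Phi]/\mathbb E\Phi$ coordinatewise. Bessel's inequality shows that $c\in\mathcal H\times\mathcal K$, and

$$\|c\|\le\frac\pi2(\mathbb E\Phi)^{-1/2},\qquad \langle h,c\rangle=\frac{\mathbb E[\langle h,\xi\rangle\Phi]}{\mathbb E\Phi}. \tag{5}$$

**Lemma 2.5.** *Let $z,h_1,\dots,h_M\in\mathcal H\times\mathcal K$, and let $\Gamma$ be the Gram matrix of $h_1,\dots,h_M$. Then*
$$\mathbb E\exp\Big(-\frac12\sum_{k}\langle h_k,\xi-z\rangle^2\Big)\ge\exp\Big(-\sum_j\log\cosh z_j\Big)\det\Big(I+\frac{\pi^2}4\Gamma\Big)^{-1/2}.$$

*Proof.* By truncation and bounded convergence, we may assume that there are finitely many coordinates. Let $\varphi$ be the density of $\xi$ and let $f(t)=\exp(-\frac12\sum_k\langle h_k,t\rangle^2)$. Both functions are even. For real $a,b$,
$$\cosh(a+b)\cosh(a-b)=\cosh^2a+\sinh^2b\le\cosh^2a\cosh^2b .$$
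Consequently,
$$\mathbb Ef(\xi-z)=\int f(t)\frac{\varphi(t+z)+\varphi(t-z)}2\,dt\ge\int f(t)\sqrt{\varphi(t+z)\varphi(t-z)}\,dt\ge\frac{\mathbb Ef(\xi)}{\prod_j\cosh z_j}.$$

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^M$ and put $h=\sum_k\zeta_kh_k$. Then $f(t)=\mathbb E_\zeta e^{i\langle h,t\rangle}$, so
$$\mathbb Ef(\xi)=\mathbb E_\zeta\prod_j\frac1{\cosh(\pi h_j/2)}\ge\mathbb E_\zeta e^{-\pi^2\|h\|^2/8}=\det\Big(I+\frac{\pi^2}4\Gamma\Big)^{-1/2},$$
where $h_j$ in the product denotes the $j$-th coordinate of $h$. □

## 3. The algorithm and its convergence

We state the algorithm for the general problem (2). Its parameters $\gamma$ and $\tau$ are scales for the operator and for the solution.

**Theorem 3.1.** *Let $B:\mathcal H\to2^{\mathcal H}$ and $G:\mathcal K\to2^{\mathcal K}$ be maximal monotone, and let $T:\mathcal H\to\mathcal K$ be bounded and linear. Let $\gamma,\tau>0$ and $n,M\in\mathbb N$, and put $S(a,b)=\gamma^{-1}(T^*b,-Ta)$. Starting from $\Phi_0=1$, define for $k=1,\dots,M$:*

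$$\begin{cases}
c_k=(a_k,b_k)=\mathbb E[\xi\Phi_{k-1}]/\mathbb E\Phi_{k-1},\\[2pt]
v_k=\tau(a_k-\gamma^{-1}T^*b_k),\qquad x_k=J^Bv_k,\\[2pt]
p_k=\tau(\gamma b_k+Ta_k),\qquad\quad\ q_k=J^Gp_k,\\[2pt]
z_k=\Big(\dfrac{x_k}\tau,\dfrac{p_k-q_k}{\gamma\tau}\Big),\qquad d_k=c_k-z_k,\qquad g_k=(I-S)d_k,\\[8pt]
\Phi_k=\Phi_{k-1}e^{-L_k},\qquad L_k=\Big(1+\dfrac{\langle g_k,\xi-c_k\rangle}{4\|d_k\|}\Big)_+,
\end{cases} \tag{6}$$

*with $L_k=0$ if $d_k=0$. Let the weights $\omega_k\ge0$, $\sum_k\omega_k=1$, minimize*

$$\sum_k\omega_k\langle g_k,z_k\rangle+2\Big\|\sum_k\omega_kg_k\Big\|_{[n]}, \tag{7}$$

*and put $\bar x=\sum_k\omega_kx_k$ and $\bar q=\sum_k\omega_kq_k$.*

*Assume that $M\ge12(n+\Lambda_T(\gamma))$. Then every $u\in\mathcal H$ with $\kappa_n(u)\le\tau$ satisfies*

$$\|T\bar x-\bar q\|_{[n]}+\sum_k\omega_k\Big[\frac\gamma\tau\langle v_k-x_k,x_k-u\rangle+\frac1{\gamma\tau}\langle p_k-q_k,q_k-Tu\rangle\Big]\le16\gamma\tau. \tag{8}$$

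*In particular, if (2) has a solution $x^*$ with $\kappa_n(x^*)\le\tau$, then*

$$\|T\bar x-\bar q\|\le\frac{16\gamma\tau}{\sqrt n},\qquad\|T\bar x-\bar q\|_\infty\le\frac{16\gamma\tau}{n}. \tag{9}$$

*Proof.* Consider the affine functions $\ell_k(z)=\langle g_k,z_k-z\rangle$. Since $S$ is skew,

$$\ell_k(c_k)=-\langle(I-S)d_k,d_k\rangle=-\|d_k\|^2. \tag{10}$$

Substituting the definitions in (6) gives
$$g_k=\Big(\frac{v_k-x_k}\tau+\frac{T^*(p_k-q_k)}{\gamma^2\tau},\ \frac{q_k-Tx_k}{\gamma\tau}\Big).$$
Hence, for all $u\in\mathcal H$ and $w\in\mathcal K$,

$$\gamma\tau\,\ell_k(u/\tau,w)=\langle w,Tx_k-q_k\rangle+\frac\gamma\tau\langle v_k-x_k,x_k-u\rangle+\frac1{\gamma\tau}\langle p_k-q_k,q_k-Tu\rangle. \tag{11}$$

We claim that

$$\min_{k\le M}\ell_k(z)\le16\qquad\text{whenever }\kappa_n(z)\le2. \tag{12}$$

If some $d_k$ vanishes, then $\ell_k\equiv0$ and (12) holds. So assume that all $d_k\neq0$, and suppose that some $z$ with $\kappa_n(z)\le2$ satisfies $\ell_k(z)>16$ for all $k$. We obtain a contradiction by estimating $\mathbb E\Phi_M$ from both sides.

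*Upper estimate.* The weight $\Phi_{k-1}$ is a log-concave function of $\langle g_1,\xi\rangle,\dots,\langle g_{k-1},\xi\rangle$. Consider the probability measure with density $\Phi_{k-1}/\mathbb E\Phi_{k-1}$. Under this measure, $\langle g_k,\xi\rangle$ has a log-concave law by Lemma 2.3(i), and its mean is $\langle g_k,c_k\rangle$ by (5). By Lemma 2.3(ii), the event $L_k\ge1$ has probability at least $1/e$ under this measure. Since $L_k\ge0$ always,
$$\frac{\mathbb E\Phi_k}{\mathbb E\Phi_{k-1}}\le1-\frac1e\Big(1-\frac1e\Big)<e^{-1/4}.$$
Therefore

$$\mathbb E\Phi_M\le e^{-M/4}. \tag{13}$$

*Lower estimate.* By (10),
$$\langle g_k,z-c_k\rangle=\ell_k(c_k)-\ell_k(z)\le-\|d_k\|^2-16\le-8\|d_k\|.$$
Using $(t-1)_+\le t^2/4$, we get
$$L_k\le\Big(\frac{\langle g_k,\xi-z\rangle}{4\|d_k\|}-1\Big)_+\le\frac12\langle h_k,\xi-z\rangle^2,\qquad h_k=\frac{(I-S)d_k}{\sqrt{32}\,\|d_k\|}.$$
Let $\Gamma$ be the Gram matrix of the $h_k$. Lemmas 2.5 and 2.2(iii) give

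$$\mathbb E\Phi_M\ge e^{-2n}\det\Big(I+\frac{\pi^2}4\Gamma\Big)^{-1/2}. \tag{14}$$

It remains to bound the determinant. Let $V$ be the span of $d_1,\dots,d_M$. Define $A:\mathbb R^M\to V$ by $A\alpha=\sum_k\alpha_kd_k/\|d_k\|$, so that $\operatorname{tr}AA^*=M$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $S^*S$ to $V$. Let $D$ be the operator on $V$ with the same eigenvectors and with eigenvalues $\max\{1,\mu_j\}$.

The min-max principle gives $\mu_j\le\sigma_j(S)^2$. Approximating $T$ by finite-rank operators in both blocks of $S$ gives $\sigma_{2j}(S)\le\sigma_{2j-1}(S)\le\sigma_j(T)/\gamma$. Hence $\log\det D\le4\Lambda_T(\gamma)$.

Since $(I-S)^*(I-S)=I+S^*S$, we have $\Gamma\preceq A^*DA/16$. Using $I\preceq D$, we obtain
$$\begin{aligned}
\det\Big(I+\frac{\pi^2}4\Gamma\Big)&\le\det\Big(I+\frac{\pi^2}{64}D^{1/2}AA^*D^{1/2}\Big)\\
&\le\det D\cdot\det\Big(I+\frac{\pi^2}{64}AA^*\Big)\le\exp\Big(4\Lambda_T(\gamma)+\frac{\pi^2M}{64}\Big).
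\end{aligned}$$
Together with (13) and (14), this yields
$$\frac M4\le2n+2\Lambda_T(\gamma)+\frac{\pi^2M}{128}<2n+2\Lambda_T(\gamma)+\frac M{12}.$$
Thus $M<12(n+\Lambda_T(\gamma))$, a contradiction. This proves (12).

By (12), the convex set $\{(\ell_k(z))_{k\le M}:\kappa_n(z)\le2\}$ does not meet the open orthant $(16,\infty)^M$. Separation in $\mathbb R^M$ gives weights for which
$$\sup_{\kappa_n(z)\le2}\ \sum_k\omega_k\ell_k(z)\le16 .$$
The left side equals (7), so the minimizing weights also satisfy this inequality.

If $\kappa_n(u)\le\tau$ and $\kappa_n(w)\le1$, then $\kappa_n((u/\tau,w))\le2$. Averaging (11) and taking the supremum over such $w$ gives (8).

Finally, $v_k-x_k\in Bx_k$ and $p_k-q_k\in Gq_k$. If $u$ solves (2), the brackets in (8) are therefore nonnegative by monotonicity, and (9) follows. □

**Remark 3.2.** Each iteration uses one resolvent of each operator and two products with each of $T$ and $T^*$. No further call is needed to form $\bar x$, $\bar q$ and $T\bar x$. For problem (1) we take $B=N_C$ and $G=N_Q$, and then $\bar x\in C$ and $\bar q\in Q$.

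**Remark 3.3.** Tseng's method would move from $c_k$ to $c_k-g_k$. Algorithm (6) instead reweights a measure and moves to its barycenter, which in general lies outside the span of $g_1,\dots,g_k$. The exponential tails of the measure make $\ell_1$-bounded solutions inexpensive to reach. The same effect on the dual variable spreads the residual over many coordinates.

## 4. Optimality of the algorithm

In this section $\mathcal H=\mathcal K=\ell_2(\mathbb N)$. Let $X$ and $W$ be symmetric bodies, and let $(s_j)$ be a positive nonincreasing sequence. An *instance* is a triple $(C,Q,T)$ as in (1) with $\Omega\cap X\ne\emptyset$ and $\sigma_j(T)\le s_j$ for all $j$.

An algorithm knows $X$, $W$ and $(s_j)$. It makes at most $N$ calls to each of $P_C,P_Q,T,T^*$, at arbitrary adaptively chosen points, and returns $(x,q)\in C\times Q$. Other computations are unrestricted. We denote by $\mathcal E_N$ the infimum, over deterministic algorithms, of the supremum of $\|Tx-q\|_W$ over all instances.

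**Theorem 4.1.** *Assume that $s_{2j}\ge\theta s_j$ for some $\theta\in(0,1]$ and all $j$. There are constants $c_\theta,C_\theta>0$, depending only on $\theta$, such that for all symmetric bodies $X,W$ and all $N\ge48$,*
$$c_\theta\,s_N\,\kappa_N(X)\,\kappa_N(W)\le\mathcal E_N\le C_\theta\,s_N\,\kappa_N(X)\,\kappa_N(W).$$
*The upper bound is attained by (6). The lower bound holds even if $T$ and $Q=\{0\}$ are revealed in advance. If $(s_j)$ is constant, it also holds for the worst-case expected residual of randomized algorithms.*

The proof uses three lemmas.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, there is $K_\theta\ge1$ such that $\Lambda_T(K_\theta s_n)\le n$ for every instance and every $n$.*

*Proof.* Let $i_j$ be the least integer $i\ge0$ with $2^ij\ge n$. Then $s_j\le\theta^{-i_j}s_n$. For an integer $L\ge0$,
$$\Lambda_T(\theta^{-L}s_n)\le\log\frac1\theta\sum_j(i_j-L)_+=\log\frac1\theta\sum_{i\ge L}\#\{j:2^ij<n\}\le2^{1-L}n\log\frac1\theta .$$
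Choose $L$ so that the last expression is at most $n$, and put $K_\theta=\theta^{-L}$. □

**Lemma 4.3.** *For every symmetric body $X$ and every $m$, there are unit vectors $e_1,\dots,e_m$ with disjoint finite supports such that*
$$\tfrac14\kappa_m(X)\sum_{t=1}^m\pm e_t\in X\qquad\text{for all choices of signs.}$$

*Proof.* Put $a=\kappa_m(X)/4$. By solidity and the continuity of $\kappa_m$, there is a finitely supported $x\in X$ with nonnegative entries and $\kappa_m(x)>(2+\sqrt2)a$. Write $x=u+v$, where $u$ consists of the entries that are at least $a$. By (3), either $\|u\|_1\ge2ma$ or $\|v\|^2\ge2ma^2$.

In the first case, spread each entry $x_j\ge a$ evenly over $\lfloor x_j/a\rfloor\ge x_j/(2a)$ coordinates, namely its own and previously unused ones. This operation averages permuted copies of the vector, so the result lies in $X$. It has at least $m$ entries that are at least $a$. Take the corresponding coordinate vectors.

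In the second case, group the entries of $v$ greedily into blocks with squared norms in $[a^2,2a^2)$, leaving a remainder of squared norm less than $a^2$. At least $m$ blocks are completed. Normalize $m$ of them.

In both cases the conclusion follows from solidity. □

By permutation invariance, these vectors can be moved to any disjoint sets of coordinates of the right sizes. We call the moved vectors *copies*.

Now let $r,\eta>0$ and let $e_1,\dots,e_m,f_1,\dots,f_m$ be orthonormal. Define

$$y_t=2r\sum_{i<t}e_i+r(e_t+f_t)\quad(t\le m),\qquad y_{m+1}=2r\sum_{i\le m}e_i. \tag{15}$$

Put $\eta_t=(m+1-t)\eta/m$. Let $C_t$ be the convex hull of the closed balls with centers $y_i$ and radii $\eta_i$, $i\le t$. This set is weakly compact. We write $C=C_{m+1}$.

**Lemma 4.4.** *There is $\delta_0>0$, depending only on $r$, $\eta$ and $m$, with the following property. If $t\le m$ and*

$$|\langle v,e_j\rangle|,\ |\langle v,f_j\rangle|\le\delta_0\|v\|\qquad\text{for all }j\ge t, \tag{16}$$

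*then $P_Cv=P_{C_t}v$.*

*Proof.* Let $p=P_{C_t}v$ and $h=v-p$. We may assume that $h\neq0$. Since $p$ maximizes $\langle h,\cdot\rangle$ over $C_t$, it has the form $p=\bar y+\bar\eta h/\|h\|$. Here $\bar y$ is a convex combination of $y_1,\dots,y_t$, and $\bar\eta\ge\eta/m$.

Thus $v-\bar y$ is a positive multiple of $h$, and its norm is at least $\eta/m$. As $\|\bar y\|\le2r\sqrt m$,
$$\|v\|\le(1+2rm^{3/2}/\eta)\|v-\bar y\|.$$

Let $j>t$. The vector $y_j-y_t$ equals $r(e_t-f_t)$ plus a combination of the $e_i,f_i$ with $i>t$. It is therefore orthogonal to $y_1,\dots,y_t$. Its coefficients have absolute sum at most $2rm$. Hence, by (16),
$$\frac{\langle h,y_j-y_t\rangle}{\|h\|}=\frac{\langle v,y_j-y_t\rangle}{\|v-\bar y\|}\le2rm\,\delta_0\,(1+2rm^{3/2}/\eta)\le\frac\eta m$$
for sufficiently small $\delta_0$. It follows that
$$\langle h,y_j\rangle+\eta_j\|h\|\le\langle h,y_t\rangle+\eta_t\|h\|\le\langle h,p\rangle .$$
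So $p$ maximizes $\langle h,\cdot\rangle$ over $C$, which means that $p=P_Cv$. □

*Proof of Theorem 4.1.*

*Upper bound.* Let $n=\lfloor N/48\rfloor$. Run (6) with $B=N_C$, $G=N_Q$, $M=24n$, $\tau=\kappa_n(X)$ and $\gamma=K_\theta s_n$. This uses at most $N$ calls of each kind. By Lemma 4.2 and Theorem 3.1,

$$\|T\bar x-\bar q\|_W\le\kappa_n(W)\|T\bar x-\bar q\|_{[n]}\le16K_\theta\,s_n\,\kappa_n(X)\,\kappa_n(W). \tag{17}$$

Since $N\le96n$, we have $s_n\le\theta^{-7}s_N$ and $\kappa_n\le96\kappa_N$. This proves the upper bound.

*Deterministic lower bound.* Put
$$m=N+1,\qquad k=2m,\qquad r=\kappa_m(X)/8,\qquad\eta=r/(2\sqrt m).$$
Apply Lemma 4.3 to $W$, with $2k$ vectors. The norm $\|\cdot\|_W$ of any combination of these vectors is at least $\kappa_{2k}(W)/4$ times the $\ell_1$-norm of its coefficients. By Lemma 2.4, there is a $k$-dimensional subspace $E'$ such that
$$\|y\|_W\ge\tfrac14c_0\sqrt k\,\kappa_{2k}(W)\|y\|\qquad(y\in E').$$
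Let $E$ be the span of the first $k$ coordinate vectors, and let $U:E\to E'$ be a linear isometry. Set $T=s_kUP_E$ and $Q=\{0\}$. Then $\sigma_j(T)\le s_j$ for all $j$. Both $T$ and $Q$ are revealed to the algorithm.

We may assume that the algorithm makes exactly $N$ queries $v_1,\dots,v_N$ to $P_C$. We treat its output $x$ as a last query $v_m$. After receiving $v_t$, we choose two vectors.

- The vector $f_t\in E$ is a unit vector orthogonal to $v_1,\dots,v_t,f_1,\dots,f_{t-1}$. This is possible because $2t-1<k$.
- The vector $e_t$ is a copy of the $t$-th vector that Lemma 4.3 provides for $X$. It is placed on unused coordinates beyond the first $k$, so far out that $|\langle v_i,e_t\rangle|\le\delta_0\|v_i\|$ for all $i\le t$.

We then answer $P_{C_t}v_t$. At the end, (16) holds for every $v_t$. By Lemma 4.4, all the answers are therefore exact projections onto the single set $C$.

The point $y_{m+1}$ lies in $C\cap X$, and $Ty_{m+1}=0$. Hence $(C,Q,T)$ is an instance. The output satisfies $x=P_Cx\in C_m$, so it lies within distance $\eta$ of a convex combination $\sum_{t\le m}\alpha_ty_t$. Thus
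$$\|P_Ex\|\ge r\|\alpha\|-\eta\ge\frac r{2\sqrt m},$$
and therefore
$$\|Tx\|_W\ge\frac{c_0}{64}\,s_{2m}\,\kappa_m(X)\,\kappa_{4m}(W).$$
Since $m\le2N$, the doubling condition and Lemma 2.2(i) give the lower bound.

*Randomized lower bound.* Let $(s_j)$ be constant, and keep $m$, $r$ and $\eta$ as above. Let $T$ be $s_1$ times the projection onto the even coordinates, and let $Q=\{0\}$.

Take the $m$ vectors of Lemma 4.3 for $X$, and fix $L$ copies of each on the odd coordinates. Do the same for $W$ on the even coordinates. All supports are chosen disjoint. Now select each $e_t$ uniformly from the $L$ copies of the $t$-th vector for $X$, and each $f_t$ uniformly from the $L$ copies of the $t$-th vector for $W$, independently. Every outcome defines an instance through (15).

Fix the random seed of the algorithm, and consider the run in which the $t$-th query is answered by $P_{C_t}v_t$. In this run, $v_t$ depends only on the $e_i,f_i$ with $i<t$. By the inequalities of Bessel and Markov, each inequality in (16) fails for $v_t$ with probability at most $1/(L\delta_0^2)$.

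For $L\ge4m^2/\delta_0^2$, all these inequalities hold simultaneously with probability at least $1/2$. On this event, Lemma 4.4 shows that the run coincides with the true one and that $x\in C_m$. Testing against $\frac14\kappa_m(W)\sum_tf_t\in W$ gives
$$\|Tx\|_W\ge\tfrac14s_1\kappa_m(W)(r-\sqrt m\,\eta)=\tfrac1{64}\,s_1\,\kappa_m(X)\,\kappa_m(W).$$
Averaging over the seed shows that on one of the finitely many instances the expected residual is at least half of this quantity. Lemma 2.2(i) completes the proof. □

As in [9, 18], prior knowledge of the operator can be dispensed with.

**Corollary 4.5.** *Let $X$ and $W$ be symmetric bodies and let $\varepsilon>0$. For $n=1,2,4,\dots$, run $24n$ iterations of (6) for problem (1) with*
$$\tau=\kappa_n(X),\qquad\gamma=\frac{\varepsilon}{16\,\kappa_n(X)\,\kappa_n(W)},$$
*and stop when $\|T\bar x-\bar q\|_W\le\varepsilon$. This procedure uses no prior information on $T$. For every sequence $(s_j)$ as in Theorem 4.1, and on every corresponding instance, it stops after at most $C'_\theta N_\varepsilon$ iterations, where*
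$$N_\varepsilon=\min\{N\ge48:\mathcal E_N\le\varepsilon\}$$
*and $C'_\theta$ depends only on $\theta$.*

*Proof.* Put $N=N_\varepsilon$. Theorem 4.1 gives $s_N\kappa_N(X)\kappa_N(W)\le\varepsilon/c_\theta$. By Lemma 2.2(i), for $n\ge N$,
$$s_n\kappa_n(X)\kappa_n(W)\le\frac{N\varepsilon}{n\,c_\theta}.$$
Hence $\gamma\ge K_\theta s_n$ as soon as $n\ge\max\{1,16K_\theta/c_\theta\}N$. For such $n$ we have $\Lambda_T(\gamma)\le n$, and Theorem 3.1 shows that the stopping test is satisfied. The costs of the successive runs form a geometric series. □

Call a deterministic algorithm *equivariant* if, for all orthogonal operators $U$ and $V$, replacing $(C,Q,T)$ by $(UC,VQ,VTU^*)$ replaces its output $(x,q)$ by $(Ux,Vq)$. This holds for the CQ algorithm and for its usual self-adaptive, inertial and accelerated variants, when they are started at the origin and followed by projections onto $C$ and $Q$. It holds in particular for the algorithm of [9, Theorem 4.2] with $F=I$, used in the same way.

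**Corollary 4.6.** *There is an absolute constant $c>0$ with the following property. For every equivariant algorithm with $N\ge48$ calls of each kind, there is a problem (1) with $\|T\|\le1$ on which $\|Tx-q\|_\infty\ge c/N$. This problem has a solution with at most one nonzero coordinate and with $\|x^*\|_1\le1$.*

*Proof.* By Theorem 4.1 with $X=W=B_2$ and $s_j=1$, there is an instance with $\|x^*\|\le1$ and $\|Tx-q\|\ge c/N$. Choose $U$ and $V$ that map $x^*$ and $Tx-q$, respectively, to multiples of the first coordinate vector. □

**Remark 4.7.** Theorem 4.1 concerns the worst case over all operators with the given singular value bounds. It does not cover exponentially decaying bounds, although Theorem 3.1 still applies to them. For nonconstant $(s_j)$, the lower bound is proved only for deterministic algorithms. We make no claim about the arithmetic cost of (6).

## 5. Application

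### 5.1. Sparse solutions and componentwise tolerances

Let $1\le p\le2\le q\le\infty$ and $\alpha\ge0$. Take $X=B_p$, $W=B_{q'}$ with $1/q+1/q'=1$, and $s_j=j^{-\alpha}$. Then $\|\cdot\|_W=\|\cdot\|_q$. Theorem 4.1 and Lemma 2.2(ii) give

$$\mathcal E_N\asymp N^{-(\alpha+1/p+1-1/q)},$$

with constants depending only on $\alpha$. The table in the introduction is the case $\alpha=0$.

In particular, suppose that (1) has a solution with $\|x^*\|_1\le R$, where $R$ is known. Then every component of the residual can be made at most $\varepsilon$ in modulus with $O\big(1+\sqrt{\|T\|R/\varepsilon}\big)$ oracle calls. The bound does not depend on the dimension, and the sets need no regularity.

### 5.2. Multiple-set split feasibility problem

Consider the problem of finding $x^*\in\bigcap_{i=1}^mC_i$ with $T_ix^*\in Q_i$ for all $i$. It is problem (1) with
$$C=C_1,\qquad Q=Q_1\times\dots\times Q_m\times C_2\times\dots\times C_m,\qquad Tx=(T_1x,\dots,T_mx,x,\dots,x).$$
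One iteration of (6) projects once onto each set.

Suppose that some solution satisfies $\|x^*\|_p\le R$, where $1\le p\le2$. Take $\tau=2Rn^{-1/p}$ and any $\gamma>0$ with $\gamma^2\ge m-1+\sum_i\|T_i\|^2$. After $12n$ iterations we obtain $\bar x\in C_1$ and $\bar q\in Q$ with
$$\|T\bar x-\bar q\|\le32\gamma R\,n^{-1/2-1/p},\qquad\|T\bar x-\bar q\|_\infty\le32\gamma R\,n^{-1-1/p}.$$

### 5.3. Split monotone inclusion problem

Let $B_0$ and $G_0$ be maximal monotone. For instance, they may be subdifferentials, or sums of a Lipschitz monotone mapping and a maximal monotone operator as in [9, 21]. We count evaluations of their resolvents, with a parameter $\lambda$ of our choice.

**Theorem 5.1.** *Suppose that $0\in B_0x^*$, $0\in G_0(Tx^*)$, $\kappa_n(x^*)\le\tau$ and $M\ge12(n+\Lambda_T(\gamma))$. Run (6) with $B=\lambda B_0$ and $G=\lambda G_0$, where $\lambda>0$. Then (9) holds, and*
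$$\|\bar x-J^{B_0}\bar x\|,\ \|\bar q-J^{G_0}\bar q\|\le\rho\sqrt{2/\lambda},$$
*where $\rho$ depends only on $M,\gamma,\tau,\|T\|$ and $\|x^*\|$.*

*Proof.* The estimate (9) follows from Theorem 3.1. In (6) we have
$$\mathbb EL_k\le1+\tfrac14(1+\|S\|)\big(\tfrac\pi2+\|c_k\|\big),$$
and Jensen's inequality gives $\mathbb E\Phi_k\ge\exp(-\sum_{i\le k}\mathbb EL_i)$. By (5) and induction, the norms $\|c_k\|$ are bounded in terms of $M$ and $\|S\|$ alone. Hence $\|v_k-x^*\|\le\rho$ and $\|p_k-Tx^*\|\le\rho$ for a constant $\rho$ as in the statement.

Put $u=J^{B_0}\bar x$. By firm nonexpansiveness, the three norms $\|v_k-x_k\|$, $\|x_k-x^*\|$ and $\|u-x^*\|$ are at most $\rho$. Since $\bar x-u\in B_0u$ and $(v_k-x_k)/\lambda\in B_0x_k$, monotonicity gives
$$\langle\bar x-u,x_k-u\rangle\le\lambda^{-1}\langle v_k-x_k,x_k-u\rangle\le2\rho^2/\lambda .$$
Averaging with the weights $\omega_k$ yields $\|\bar x-u\|^2\le2\rho^2/\lambda$. The argument for $\bar q$ is the same. □

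Thus the two inclusion residuals can be made arbitrarily small without increasing the number of resolvent evaluations.

### 5.4. Bilevel variational inequality problem

Let $\Omega\ne\emptyset$ be the solution set of (1), and let $F:\mathcal H\to\mathcal H$ be Lipschitz continuous and $\delta$-strongly monotone. Let $x^*\in\Omega$ be the unique point with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

Strong convergence to $x^*$ can be combined with the rates above, at the cost of a factor that grows arbitrarily slowly. In the next theorem, $P_C$ is replaced by the resolvent of $\beta F+N_C$.

**Theorem 5.2.** *Fix $p\in[1,2]$ and assume that $x^*\in\ell_p$, which is automatic for $p=2$. Let $\rho_n>0$ satisfy $\rho_n\to\infty$ and $\rho_n^3/n\to0$. Let $(\bar x_n,\bar q_n)\in C\times Q$ be the output of (6) with*
$$M=12n,\qquad\gamma=\rho_n,\qquad\tau=\rho_nn^{-1/p},\qquad B=\rho_n\tau^2F+N_C,\qquad G=N_Q .$$
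*Then $\bar x_n\to x^*$ strongly, and*
$$\|T\bar x_n-\bar q_n\|=O\big(\rho_n^3n^{-1/2-1/p}\big),\qquad\|T\bar x_n-\bar q_n\|_\infty=O\big(\rho_n^3n^{-1-1/p}\big).$$
*The parameters involve neither $\|T\|$, nor the constants of $F$, nor a bound on $x^*$.*

*Proof.* For large $n$ we have $\gamma\ge\|T\|$, and Lemma 2.2(ii) gives $\tau\ge\kappa_n(x^*)$. So (8) applies with $u=x^*$. Here $v_k-x_k\in\rho_n\tau^2Fx_k+N_C(x_k)$ and $p_k-q_k\in N_Q(q_k)$. Using strong monotonicity and the convexity of $\|\cdot\|^2$, we obtain

$$\frac{\|T\bar x_n-\bar q_n\|_{[n]}}{\gamma\tau}+\rho_n\Big(\langle Fx^*,\bar x_n-x^*\rangle+\delta\|\bar x_n-x^*\|^2\Big)\le16. \tag{18}$$

It follows that $(\bar x_n)$ is bounded. Then (18) gives $\|T\bar x_n-\bar q_n\|_{[n]}=O(\rho_n\gamma\tau)$, which is the stated pair of rates.

In particular $T\bar x_n-\bar q_n\to0$, so every weak cluster point of $(\bar x_n)$ lies in $\Omega$. Therefore $\liminf_n\langle Fx^*,\bar x_n-x^*\rangle\ge0$. Dividing (18) by $\rho_n$ now shows that $\|\bar x_n-x^*\|\to0$. □

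If $F$ is the Lipschitz gradient of a strongly convex function, then $x^*$ minimizes that function over $\Omega$. Theorem 5.2 therefore also covers the corresponding bilevel programming problem.
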